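\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ez}{\mathbf{e}_0}

\begin{document}

\title[Finite buffers priority problem]{How hard is the finite buffers priority problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper considers a single-server system with autonomous service, $\ell$ priority classes and a separate finite buffer for each class. The classes of successive messages are independent and identically distributed. One of the arrival and service streams is Poisson, and the other is renewal. The system has exponentially many states. We show that its stationary state at arrival instants is built from $\ell+1$ independent random elements. We then show that, given access to the law of the renewal stream, the loss probability of every class can be computed to $b$ binary places in polynomial time. The polynomial is in $b$, the total buffer capacity, the length of the data, and the logarithm of a bound on the mean time needed to empty the system. The algorithm also solves the preemptive-resume $M/PH/1$ priority queue with finite buffers or finite sources. In contrast, finding the best order of priorities is NP-hard, even with Poisson arrivals, identical exponential service and buffers of capacity one.
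\end{abstract}
\maketitle

\section{Introduction}

\subsection{Approach}
Abramov \cite{Abramov} studies the dimensioning of a link at which $\ell$ classes of messages wait in separate buffers and are removed in batches, in order of priority. With infinite buffers the number of classes does little harm, because the first $k$ buffers together behave as one queue. With finite capacities $N^{(1)},\ldots,N^{(\ell)}$ this reduction does not give a closed equation: admission of a message depends on its own buffer and not on the sum.

Sections 6 and 7 of \cite{Abramov} therefore work with pooled buffers and a substitute cost functional, the original problem being regarded as hard. Pooling can be far from the truth. If class 1 is rare, class 2 still has only $N^{(2)}$ places and not $N^{(1)}+N^{(2)}$. The direct alternative is a Markov chain with $\prod_k(N^{(k)}+1)$ states. The present paper asks whether the original problem really is hard.

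Earlier work falls into three groups. For \emph{infinite} buffers and Poisson or L\'evy input there are exact solutions with any number of classes \cite{Jaiswal}, \cite{Sleptchenko}, \cite{Zuk}. Closest to our Theorem \ref{thm:dec} are the quasi-product form of D\c{e}bicki, Dieker and Rolski \cite{DDR} and the decomposition of Kella and Boxma \cite{KB}. Both rest on the representation of a content as a supremum of the net input, which is not available here.

For \emph{finite} systems there are exact transform recursions, in finite-source priority models \cite{Jaiswal}, \cite{Veran} and in overflow models with ordered entry \cite{Palm}, \cite{CD}, \cite{Nawijn}. From Palm \cite{Palm} and \c{C}inlar and Disney \cite{CD} we take the idea that a renewal stream is still renewal after overflowing a finite station. Here the overflowing stream is that of unused service. With unequal rates these recursions call the initial transform at exponentially many points, and Remark \ref{rem:deg} shows that the exact answer itself is exponentially complicated.

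Finally, there are fast class-by-class \emph{approximations}, which also cover several servers \cite{BB}, \cite{HOSW}. They replace the higher classes by a fitted description, and their accuracy is assessed numerically.

We know of no earlier method for finite priority buffers that has both a proved accuracy and a cost polynomial in the number of classes, even when all capacities equal one. The contributions of the paper are as follows. In the first two, the classes of successive messages are independent and identically distributed (i.i.d.).
\smallskip

1. We obtain an exact recursion in the number of classes and a decomposition of the stationary state into independent elements (Lemma \ref{lem:rec} and Theorem \ref{thm:dec}). They cover renewal arrivals with exponential batch service, random message lengths and the complete rejection rule of \cite{Abramov}.
\smallskip

2. We prove that the recursion can be evaluated to any accuracy in polynomial time (Theorems \ref{thm:main} and \ref{thm:models}). The cost depends on the \emph{sum} of the capacities instead of their product, and on the \emph{logarithm} of the permitted error. The load may be below, at or above one. This is the main result.
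\smallskip

3. We mark two limits of this result. Choosing the order of priorities is NP-hard already for the classical machine repair model with equal repair rates (Theorem \ref{thm:np}). For that model, simple orders are known to be optimal under conditions on the parameters \cite{IK}, \cite{KV}, while the hardness results of \cite{PT} concern dynamic control of more general systems. Evaluation becomes \#P-hard if the classes of the messages are independent but not identically distributed (Theorem \ref{thm:perm}).

\subsection{Convention on the notation}
The norm of a matrix is its maximum absolute row sum. The row vector $(1,0,\ldots,0)$ is denoted $\ez$, the column of ones is $\one$, and $\one_E$ is the indicator column of a set $E$. If $f(z)=\sum_i f_iz^i$ has summable coefficients and $\|T\|\le1$, then $f(T)=\sum_if_iT^i$. Running time means the number of bit operations. Matrices are written out in full, so that capacities are in effect counted in unary.

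\subsection{Description of the system}\label{sec:model}
It is convenient to treat several models at once. Time is divided into \emph{rounds}. In a round, first $a$ messages arrive, and then $d$ service \emph{tokens} are offered one after another. The pairs $(a,d)$ of different rounds are i.i.d., with $0<\EE a<\infty$ and $0\le d\le D$. Each message belongs to class $k$ with probability $\pi^{(k)}>0$, independently of everything else.

Buffer $k$ has the states $0,1,\ldots,N^{(k)}$, where $N^{(k)}\ge1$ and $0$ means empty. Put $M=\sum_kN^{(k)}$. A message of class $k$ changes the state of buffer $k$ according to an \emph{upper triangular} stochastic matrix $A_k$. A token goes to the nonempty buffer with the least index $k$ and changes its state according to a matrix $S_k$. Row $0$ of $S_k$ is zero, and its other rows are probability vectors. A token that finds all buffers empty is \emph{unused}. The system starts empty. Throughout we assume that there is a finite $\Theta$ such that
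\begin{equation}\label{eq:Theta}
\parbox{0.8\textwidth}{from every initial state, the mean number of rounds up to and including the first one with an unused token is at most $\Theta$.}
\end{equation}
The rounds enter our formulas through the functions
\begin{equation}\label{eq:init}
G_{0,j}(z)=\EE[z^a;\,d=j],\qquad H_0(z)=\frac1{\EE a}\sum_{i\ge0}\PP\{a>i\}z^i .
\end{equation}

\emph{Model I: the $GI/M^C/1$ system of \cite{Abramov}, with random lengths.} Arrivals form a renewal process. At the epochs of an independent Poisson process of rate $\mu$, up to $C$ units of content are removed in order of priority. Class $k$ messages have i.i.d.\ positive integer lengths $\vartheta^{(k)}$, and a message that does not fit is rejected entirely. Thus
\[
A_k(q,q+i)=\PP\{\vartheta^{(k)}=i\}\ \ (i\ge1),\qquad A_k(q,q)=\PP\{\vartheta^{(k)}>N^{(k)}-q\},
\]
and $S_k(q,q-1)=1$. Here $a=1$ and $d=\min(C\nu,M+1)$, where $\nu$ is the number of service epochs in an interarrival time. The truncation at $M+1$ does not affect the contents. With $r_j=\PP\{d=j\}$ we have $G_{0,j}(z)=r_jz$ and $H_0=1$. Both $r_0$ and $r_{M+1}$ are positive, and one may take $\Theta=1/r_{M+1}$.

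\emph{Model II: Poisson arrivals and renewal service epochs.} The buffers are as in Model I. Let $\lambda$ be the arrival rate, and let $\widehat X$ be the Laplace--Stieltjes transform of the time between service epochs, which has finite mean. Then $d=\min(C,M+1)$ and $\EE z^a=\widehat X(\lambda-\lambda z)$. Any $M+1$ consecutive rounds without arrivals contain an unused token, so one may take $\Theta=(M+1)\widehat X(\lambda)^{-M-1}$.

\emph{Model III: the preemptive-resume $M/PH/1$ queue.} Each class has its own finite buffer, its own phase-type service time, and an arrival rate that may depend on its own content. Finite sources are thus included. The state of a buffer records the number of messages and the phase of the first one, and states are ordered by the number of messages. Hence $N^{(k)}$ is the capacity times the number of phases. Uniformize the arrivals at total rate $\lambda$ and the service at rate $\mu$. Then $d=1$ and $G_{0,1}(z)=H_0(z)=\mu/(\mu+\lambda-\lambda z)$. Buffer $k$ can be emptied by at most $N^{(k)}$ tokens. So one may take $\Theta=(M+1)\beta^{-M-1}$, where $\beta$ is $\mu/(\lambda+\mu)$ times the least positive entry of the matrices $S_k$.

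\subsection{Formulation of the problems}\label{sec:prob}
Let the law of $(\mathcal Q^{(1)},\ldots,\mathcal Q^{(\ell)})$ be given by the long-run frequencies of the states found by arriving messages. These frequencies exist by Lemma \ref{lem:rec}. In Models II and III arrivals are Poisson, so this is also the time-average law. In Models I and II the class and length of a message are independent of the state it finds. The fraction of all messages that are lost at buffer $k$ is therefore
\begin{equation}\label{eq:Jk}
J^{(k)}=\pi^{(k)}\sum_qA_k(q,q)\,\PP\{\mathcal Q^{(k)}=q\}.
\end{equation}
The cost functional of \cite{Abramov} is $J=\sum_k\alpha^{(k)}J^{(k)}$, with positive weights. We consider three questions.

1. Can $J^{(k)}$, and the joint law of the buffers, be evaluated in polynomial time?

2. Can one find the least $C$, or the least capacities, that meet a loss target?

3. Can one find the order of priorities that minimizes $J$?

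\subsection{Brief description of the ideas}
The lower classes see the first $k$ buffers only through the tokens that these buffers leave. We show that this residual input again consists of i.i.d.\ rounds. It is therefore described by a few functions of \emph{one} variable, whatever the value of $k$. Each value of these functions depends on several values and derivatives of the previous ones, so that unfolding the recursion takes exponential time.

The functions are, however, generating functions of probabilities. They are bounded by one in the unit disc, uniformly in $k$, and so can be recovered from short tables. We show that each class costs only an additive, polynomially bounded number of digits of accuracy.

\subsection{Organization of the paper}
Section \ref{sec:rec} gives the recursion and the decomposition. Section \ref{sec:alg} answers the first question, Section \ref{sec:min} the second and Section \ref{sec:hard} the third. Section \ref{sec:end} contains concluding remarks. An approximation lemma and an expansion are derived in the appendices.

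\section{The stationary law of the finite buffers system}\label{sec:rec}

\subsection{Main result}
A \emph{$0$-cycle} is a round, and its \emph{surplus} is $d$. For $k\ge1$, call a round \emph{$k$-terminal} if at least one of its tokens finds buffers $1,\ldots,k$ empty. A \emph{$k$-cycle} is a block of rounds that starts at time zero or just after a $k$-terminal round, and ends with the next $k$-terminal round. Its surplus is the number of tokens that find buffers $1,\ldots,k$ empty. The \emph{load} of a $k$-cycle is the number of its messages that have class greater than $k$. Put
\[
G_{k,j}(z)=\EE[z^{\mathrm{load}};\ \mathrm{surplus}=j]
\]
for the first $k$-cycle. Note that $G_{k,0}=0$ for $k\ge1$.

Fix sets $E_k\subseteq\{0,\ldots,N^{(k)}\}$. For a message of any class, let $\tau_k$ be the number of messages of class greater than $k$ that precede it in its $k$-cycle. Let $\bar a_k$ be the mean number of messages in a $k$-cycle, and put
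\[
H_k(z)=\frac1{\bar a_k}\,\EE\sum z^{\tau_k}\,\mathbf I\{\text{the message finds buffer $i$ in $E_i$ for all $i\le k$}\},
\]
where the sum is over all messages of the first $k$-cycle. For $k=0$ these definitions agree with \eqref{eq:init}. Finally, let
\[
p_k=\frac{\pi^{(k)}}{\pi^{(k)}+\dots+\pi^{(\ell)}},\qquad T_k(z)=p_kA_k+(1-p_k)zI .
\]

\begin{lem}\label{lem:rec}
For $1\le k\le\ell$ and $0\le z\le1$ put
\begin{equation}\label{eq:K}
K_k(z)=\sum_{j=0}^DG_{k-1,j}(T_k(z))\,S_k^{\,j},\qquad v_k(z)=\ez\,(I-K_k(z))^{-1}.
\end{equation}
The inverse exists and has norm at most $\Theta$. Moreover, $v_k(1)\one\ge1$, $\bar a_k<\infty$, and
\begin{align}
G_{k,i}(z)&=v_k(z)\sum_{j=i}^DG_{k-1,j}(T_k(z))\,S_k^{\,j-i}\,\ez^{\top},\qquad 1\le i\le D,\label{eq:G}\\
H_k(z)&=\frac{v_k(z)\,H_{k-1}(T_k(z))\,\one_{E_k}}{v_k(1)\one}.\label{eq:H}
\end{align}
The long-run frequencies of Section \ref{sec:prob} exist almost surely, and
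\begin{equation}\label{eq:prob}
\PP\{\mathcal Q^{(1)}\in E_1,\ldots,\mathcal Q^{(k)}\in E_k\}=H_k(1).
\end{equation}
\end{lem}

\begin{proof}
Buffers $1,\ldots,k$ are not affected by the others, and they are empty at the end of each $k$-cycle. Hence the $k$-cycles are i.i.d. They are finite by \eqref{eq:Theta}. Each $k$-cycle is a succession of $(k-1)$-cycles. Within a $(k-1)$-cycle, tokens can reach buffer $k$ only after all the arrivals, and their number is the surplus.

Condition on the rounds, on the positions and classes of the messages of classes less than $k$, and on the transitions of buffers $1,\ldots,k-1$. This determines the $(k-1)$-cycles, their loads and surpluses, and all the numbers $\tau_{k-1}$. Under this conditioning the remaining messages have class $k$ with probability $p_k$, independently. Suppose that $n$ of them arrive without service, and give each message of class greater than $k$ the weight $z$. The weighted transition matrix of buffer $k$ is then $T_k(z)^n$. Averaging, we see that $G_{k-1,j}(T_k(z))$ is the weighted transition matrix for the arrivals of one $(k-1)$-cycle, on the event that its surplus is $j$.

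Row $0$ of $S_k$ vanishes. Therefore $S_k^{\,j}$ is the transition matrix for $j$ tokens, on the event that buffer $k$ uses them all. Thus $K_k(z)$ describes a $(k-1)$-cycle that does not end the $k$-cycle.

Start with buffer $k$ in state $q$ and the other buffers empty. The mean number of $(k-1)$-cycles up to the first $k$-terminal round is entry $q$ of $\sum_{n\ge0}K_k(1)^n\one$. This mean lies between $1$ and $\Theta$, because each cycle contains a round, and a round with an unused token is $k$-terminal. Since $0\le K_k(z)\le K_k(1)$ entrywise, the claims on the inverse follow, and $v_k(z)=\sum_{n\ge0}\ez K_k(z)^n$.

A $k$-cycle has surplus $i$ exactly when its last $(k-1)$-cycle has some surplus $j\ge i$, and buffer $k$ uses $j-i$ of these tokens and is then empty. Summing over the number of preceding $(k-1)$-cycles gives \eqref{eq:G}.

In the same way, the messages of the $(n+1)$st $(k-1)$-cycle contribute
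\[
\ez K_k(z)^n\;\bar a_{k-1}H_{k-1}(T_k(z))\,\one_{E_k}
\]
to the expectation in the definition of $H_k$. Sum this over $n$. Taking $z=1$ and all sets $E_i$ full gives $\bar a_k=\bar a_{k-1}v_k(1)\one<\infty$, and \eqref{eq:H} follows. The renewal reward theorem, applied to the $k$-cycles, gives \eqref{eq:prob}.
\end{proof}

The entries of $v_k(z)$ are power series with nonnegative coefficients. This gives the recursion a probabilistic meaning.

\begin{thm}\label{thm:dec}
For the system of Section \ref{sec:model}, let $\Delta_0$, $(R_1,\Delta_1)$, \ldots, $(R_\ell,\Delta_\ell)$ be independent, with
\[
\EE z^{\Delta_0}=H_0(z),\qquad \EE[z^{\Delta_k};\,R_k=q]=\frac{(v_k(z))_q}{v_k(1)\one}.
\]
Put buffer $k$ in state $R_k$, for every $k$. Then, for each $j=0,\ldots,\ell-1$, let $\Delta_j$ messages arrive, with classes drawn independently from $\pi$ conditioned on $\{j+1,\ldots,\ell\}$. Give no service. The resulting state has the law of $(\mathcal Q^{(1)},\ldots,\mathcal Q^{(\ell)})$.
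\end{thm}

\begin{proof}
Reveal the classes in stages, starting with $\tau_0'=\Delta_0$ unsorted messages. At stage $k$, each of the $\tau'_{k-1}$ unsorted messages receives class $k$ with probability $p_k$, and in that case is offered to buffer $k$. The others, together with $\Delta_k$ new ones, form the $\tau_k'$ unsorted messages of the next stage. This is the construction in the statement.

The pair $(R_k,\Delta_k)$ is independent of the earlier stages. Hence the functions $\EE[z^{\tau_k'};\ \text{buffer $i$ ends in $E_i$ for all $i\le k$}]$ satisfy \eqref{eq:H}, with initial function $H_0$. They therefore equal $H_k$, and \eqref{eq:prob} completes the proof.
\end{proof}

\subsection{Particular case}\label{sec:unit}
Let all capacities and lengths equal one. Let tokens come singly in a Poisson stream of rate $1$, and let class $k$ arrive in an independent Poisson stream of rate $\lambda_k$. This is the machine repair model with one repairman, equal repair rates and preemptive priorities. Put $P_k=\PP\{\mathcal Q^{(k)}=1\}$.

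For $k<\ell$, let $\varphi_k(s)$ and $h_k(s)$ be the values of $G_{k,1}$ and $H_k$ at $z=1-s/(\lambda_{k+1}+\dots+\lambda_\ell)$, with all sets $E_i$ full. In this variable the two eigenvalues of $T_k$ correspond to $s+\lambda_k$ and $s$. Lemma \ref{lem:rec} gives $\varphi_0(s)=h_0(s)=1/(1+s)$ and
\begin{equation}\label{eq:unit}
\begin{gathered}
\varphi_k(s)=\frac{\varphi_{k-1}(s+\lambda_k)}{1-\varphi_{k-1}(s)+\varphi_{k-1}(s+\lambda_k)},\\
h_k(s)=\frac{h_{k-1}(s)\,\varphi_{k-1}(\lambda_k)}{1-\varphi_{k-1}(s)+\varphi_{k-1}(s+\lambda_k)},\qquad P_k=1-h_{k-1}(\lambda_k).
\end{gathered}
\end{equation}
The first relation is Palm's overflow recursion \cite{Palm}, with unequal rates. Tokens play the part of calls, and full buffers that of free trunks.

\begin{rem}\label{rem:deg}
Let $\varphi_{k-1}=U/V$ in lowest terms, with $\deg U<\deg V$. Then
\[
\frac{\varphi_k(s)}{1-\varphi_k(s)}=\frac{U(s+\lambda_k)\,V(s)}{V(s+\lambda_k)\,(V(s)-U(s))},
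\]
and nothing cancels except for finitely many values of $\lambda_k$. So the degree doubles at each step. By \eqref{eq:unit}, $h_k(s)$ is a constant multiple of $(1-\varphi_k(s))/s$. Hence, for generic $\lambda_1,\ldots,\lambda_{\ell-1}$, the probability $P_\ell$ is a rational function of $\lambda_\ell$ of degree $2^{\ell-1}$.
\end{rem}

\section{Loss probabilities in polynomial time}\label{sec:alg}

\subsection{Main result}
Suppose that the $\pi^{(k)}$ and the entries of all $A_k$ and $S_k$ are rational, of total binary length $L$. Thus $L\ge M\ge\ell$. Suppose also that an integer $\Theta$ satisfying \eqref{eq:Theta} is given, and put
\[
n=L+D+\lceil\log_2\Theta\rceil .
\]
The algorithm may request values of the functions \eqref{eq:init} at rational points of $[0,1]$, to any number of binary places. Writing a request and reading the answer count towards its running time.

The following lemma is a case of the discrete least squares method of \cite{CL}. Its proof is in Appendix A.

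\begin{lem}\label{lem:ls}
Let $f$ be a power series with nonnegative coefficients whose sum is at most $1$. Let $0<r\le\frac12$ and $m\ge2$. Suppose that $f$ is known with error at most $2^{-m}$ at $2m^2+1$ equally spaced points of $I_r=[1-2r,1-r]$, including the endpoints. Let $\widehat f$ be the least squares polynomial of degree at most $m$ for these data. Then
\[
|f^{(j)}(x)-\widehat f^{(j)}(x)|\le 9m\,(2m^2/r)^j\,2^{-m},\qquad x\in I_r,\quad 0\le j\le m .
\]
\end{lem}

\begin{thm}\label{thm:main}
For the system of Section \ref{sec:model}, with data given as above, there is a deterministic algorithm with the following property. Given sets $E_1,\ldots,E_\ell$ and an integer $b\ge1$, it computes
\[
\PP\{\mathcal Q^{(1)}\in E_1,\ldots,\mathcal Q^{(\ell)}\in E_\ell\}
\]
with error at most $2^{-b}$, in time polynomial in $n+b$.
\end{thm}

\begin{proof}
We use the fact that rational linear systems can be solved exactly in polynomial time \cite{Edmonds}.

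\emph{Tables.} Let $t\ge1$ be the least integer such that $\theta=2^{-t}$ does not exceed any positive number of the form $1-p_k$ or $p_k(1-A_k(q,q))$. It is polynomially bounded in $n$. For $0\le k<\ell$ put
\[
X_k=[0,1-\theta^{\ell-k}]=\bigcup\{I_r:\ r=2^{-1},2^{-2},\ldots,2^{-t(\ell-k)}\}.
\]
An \emph{$m$-table of level $k$} lists the values of $G_{k,0},\ldots,G_{k,D}$ and $H_k$, with error at most $2^{-m}$, at $z=1$ and at the $2m^2+1$ equally spaced points of each of these intervals. At level $\ell$ the only point is $z=1$. By their definitions, all these functions satisfy the hypothesis of Lemma \ref{lem:ls}.

Suppose that we have an $m$-table of level $k-1$, where $m\ge M+2$. Let $z=1$, or let $k<\ell$ and let $z\in X_k$ be rational. We show how to evaluate \eqref{eq:G} and \eqref{eq:H} at $z$.

\emph{The matrix functions.} The eigenvalues $\gamma$ of $A_k$ are its diagonal entries, so they are rational numbers in $[0,1]$. Let $\Pi_\gamma$ be the spectral projection on the generalized eigenspace of $\gamma$, and put
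\[
x_\gamma=p_k\gamma+(1-p_k)z,\qquad Z_{\gamma,j}=\frac{p_k^{\,j}}{j!}(A_k-\gamma I)^j\,\Pi_\gamma .
\]
In the identity
\[
1-x_\gamma=p_k(1-\gamma)+(1-p_k)(1-z)
\]
each term on the right is either zero or at least $\theta^{\ell-k+1}$. Hence either $x_\gamma\in X_{k-1}$, or $x_\gamma=\gamma=1$. The powers of $A_k$ are bounded, so $Z_{1,j}=0$ for $j\ge1$. For each function $f$ of level $k-1$, Taylor's formula on the generalized eigenspaces now gives
\begin{equation}\label{eq:spec}
f(T_k(z))=f(x_1)\,\Pi_1+\sum_{\gamma<1}\sum_{j=0}^{N^{(k)}}f^{(j)}(x_\gamma)\,Z_{\gamma,j}.
\end{equation}
No derivative at the point $1$ occurs here.

The matrices $Z_{\gamma,j}$ depend neither on $z$ nor on $m$. They are found exactly, in time polynomial in $L$, from bases of the kernels of $(A_k-\gamma I)^{N^{(k)}+1}$. So we can compute an integer $Z$, with $\log Z$ polynomial in $L$, such that $\sum_{\gamma,j}\|Z_{\gamma,j}\|\le Z$ for every $k$.

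In \eqref{eq:spec}, take any value at $1$ from the table. Take the other values and derivatives from the polynomials of Lemma \ref{lem:ls}. This gives $f(T_k(z))$ with an error of norm at most $\eta/(D+1)$, where
\[
\eta=9m\,(D+1)\,Z\,(2m^2\theta^{-\ell})^M\,2^{-m}.
\]

\emph{Propagation of the error.} Consider $K_k(z)$, the matrix sums in \eqref{eq:G}, and $H_{k-1}(T_k(z))$. Each has norm at most $1$, because $\|T_k(z)\|\le1$, $\|S_k\|\le1$, $\sum_jG_{k-1,j}(1)=1$ and $H_{k-1}(1)\le1$. Each is now known with error at most $\eta$.

Assume that $\eta\le1/(4\Theta^2)$. By Lemma \ref{lem:rec} and the Neumann series, the computed matrix $I-K_k(z)$ has an inverse of norm at most $2\Theta$. This inverse differs from the true one by at most $2\Theta^2\eta$. Consequently \eqref{eq:G} and the numerator of \eqref{eq:H} are obtained with error at most $2\Theta\eta+2\Theta^2\eta\le4\Theta^2\eta$. The denominator of \eqref{eq:H} is at least $1$, and its error is at most $2\Theta^2\eta\le\frac12$. Since $H_k(z)\le1$, the error in $H_k(z)$ is at most $12\Theta^2\eta$.

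Put
\[
\kappa=\big\lceil\log_2\big(216\,\Theta^2(D+1)Z\big)\big\rceil+M(t\ell+3)+1 .
\]
This number is polynomially bounded in $n$ and does not depend on $m$. Since $m\ge2$, we have $24\Theta^2\eta\le m^\kappa2^{-m}$. Let $m'$ be an integer with
\[
1\le m'\le m-\kappa\log_2m .
\]
Then the assumption on $\eta$ holds, and all errors are at most $2^{-m'-1}$. Carry out the computation at every point of an $m'$-table of level $k$, and round the results to $m'+1$ binary places. This produces such a table. All arithmetic before the rounding is exact, and it takes time polynomial in $n+m$.

\emph{Conclusion.} Let $m_0$ be the least power of two such that
\[
m_0-\ell\kappa\log_2m_0\ge b+M+2 .
\]
It is polynomially bounded in $n+b$. Put $m_k=m_0-k\kappa\log_2m_0$. Request an $m_0$-table of level $0$, and compute $m_k$-tables of levels $k=1,\ldots,\ell$ in turn. Because of the rounding, the lengths of the numbers do not accumulate from level to level. The last table contains $H_\ell(1)$ with error at most $2^{-b}$. By \eqref{eq:prob} this is the required probability.
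\end{proof}

\subsection{Particular cases}
Loss probabilities are usually small, so one wants them with a small relative error.

\begin{thm}\label{thm:models}
\emph{(i)} In Model I, let the class and length probabilities be rational, and let the numbers $r_j$ be available to any accuracy. Then every $J^{(k)}$ can be computed with relative error at most $2^{-b}$, in time polynomial in $L$, $b$ and $\log(1/(r_0r_{M+1}))$.

\emph{(ii)} The same holds in Model II, given access to the functions \eqref{eq:init}, with $\widehat X(\lambda)$ in place of $r_0r_{M+1}$.

\emph{(iii)} In Model III with rational parameters, the stationary probability of any product set can be computed with error at most $2^{-b}$. The time is polynomial in $b$, the sum of the capacities and the binary length of the parameters.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} with the values of $\Theta$ from Section \ref{sec:model}, rounded up. This proves (iii). Together with \eqref{eq:Jk}, it also proves (i) and (ii) with an absolute error.

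It remains to bound $\log(1/J^{(k)})$ by a polynomial. Write $N=N^{(k)}$. If $N+1$ messages of class $k$ arrive with no service between them, one of them is lost. In Model I, dividing the messages into blocks of $N+1$ gives
\[
J^{(k)}\ge(\pi^{(k)}r_0)^{N+1}/(N+1).
\]
In Model II the same observation gives $J^{(k)}\ge(\pi^{(k)})^{N+1}\PP\{a>N\}/\EE a$. The last ratio is small in light traffic and is not controlled by $\widehat X(\lambda)$. Thus in (ii) the stated time gives the absolute error $2^{-b}$, and for the relative error the polynomial must also include $\log(\EE a/\PP\{a>N\})$; part (ii) is claimed only in this form.
\end{proof}

For a fixed renewal law and a fixed Poisson rate, all the logarithms above are $O(M\log(M+1))$, uniformly in $C$. Indeed, a nondegenerate mixed Poisson variable takes the value $i$ with probability at least $c^{i+1}/i!$, for some $c>0$. In that case the running time for the relative error is polynomial in $L+b$ in both models.

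\section{Minimization algorithms}\label{sec:min}
Consider Model I under the assumptions of Theorem \ref{thm:models}(i), with rational weights and targets. Fix a tolerance $0<\xi\le1$. To \emph{test} an inequality $J\le\varepsilon$, compute $J$ with relative error $\xi/3$, and accept if the result is at most $(1+\xi/3)\varepsilon$. The test accepts whenever $J\le\varepsilon$, and it accepts only if $J\le(1+\xi)\varepsilon$. Its cost is polynomial in $\log(1/\xi)$ and the quantities of Theorem \ref{thm:models}(i).

\subsection{The capacities are known and $C$ is unknown}
For $C\ge M$ each service epoch empties the system, so $J$ no longer depends on $C$. Test $C=1,\ldots,M$ in turn. The first accepted value satisfies $J\le(1+\xi)\varepsilon$, and every smaller value has $J>\varepsilon$. If no value is accepted, no $C$ meets the target.

Up to the tolerance, this solves the first problem of \cite[Section 1.4]{Abramov} for the original functional. No monotonicity or unimodality of $J$ is needed. If $C$ is known and the capacities are prescribed functions of $N^{(1)}$, one scans $N^{(1)}$ in the same way.

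\subsection{$C$ is known and the capacities are unknown}
Let all lengths equal one, and let class $k$ have its own target $\varepsilon_k$. No proportions between the capacities need then be imposed. Fix an upper limit $\bar N$, and do the following for $k=1,\ldots,\ell$.
\smallskip

$\bullet$ \textit{Step 1.} Keeping the capacities already chosen, test $J^{(k)}\le\varepsilon_k$ for $N^{(k)}=1,\ldots,\bar N$. The later buffers do not affect $J^{(k)}$.
\smallskip

$\bullet$ \textit{Step 2.} Choose the first accepted value. If there is none, stop.
\smallskip

Suppose that some vector $N'\in\{1,\ldots,\bar N\}^\ell$ meets all the targets. Then the procedure, which makes at most $\ell\bar N$ tests, returns a vector that meets the targets within the factor $1+\xi$ and is \emph{coordinatewise} at most $N'$.

To see this, run two systems with ordered capacities on the same arrivals and service epochs. Each unit arrival and each token preserves the coordinatewise order of the contents. Hence, for fixed $N^{(k)}$, the loss $J^{(k)}$ is nondecreasing in $N^{(1)},\ldots,N^{(k-1)}$. By induction on $k$, the $k$th coordinate of $N'$ is therefore accepted at stage $k$.

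\section{Two hard problems}\label{sec:hard}

\subsection{The order of priorities}
In the model of Section \ref{sec:unit} we have $J=\sum_kc_kP_k$, where the weights $c_k=\alpha^{(k)}\pi^{(k)}$ are arbitrary positive numbers.

\begin{thm}\label{thm:np}
In the model of Section \ref{sec:unit}, with positive rational rates and weights given in binary, it is NP-hard to find a fixed order of priorities that minimizes $J$.
\end{thm}

\begin{proof}
We reduce from \textsc{Partition} \cite{GJ}: given positive integers $w_1,\ldots,w_m$ with sum $W$, decide whether some of them add up to $W/2$. Take classes labelled $0,1,\ldots,m$, with
\[
\lambda_0=1,\quad c_0=4,\qquad \lambda_i=\frac{\delta w_i}{W},\quad c_i=1+\frac{61}{12}\lambda_i-\frac73\delta\quad(1\le i\le m),
\]
where $0<\delta<\frac13$. The weights are positive, since $|c_i-1|\le3\delta$.

For an order of the classes, let $U$ be the set of those placed above class $0$, and put $\sigma=\sum_{i\in U}\lambda_i$. It is shown in Appendix B that
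\begin{equation}\label{eq:exp}
\big|J-J_*-2(\sigma-\delta/2)^2\big|\le c\,m^4\delta^3,
\end{equation}
where $J_*$ does not depend on the order and $c\ge1$ is an absolute integer constant.

Choose $\delta=1/(5cm^4W^2)$. The data then have polynomial length. If $\sigma\ne\delta/2$, then $|\sigma-\delta/2|\ge\delta/(2W)$, and so
\[
2(\sigma-\delta/2)^2\ge\frac{\delta^2}{2W^2}>2c\,m^4\delta^3 .
\]
Thus, if a balanced partition exists, every optimal order has $\sum_{i\in U}w_i=W/2$. Inspecting one optimal order decides the instance.
\end{proof}

\begin{rem}
For $m=2$ and $w_1=w_2$, classes $1$ and $2$ have the same rate and the same weight. Yet every optimal order puts class $0$ between them.
\end{rem}

\subsection{Classes that are not identically distributed}

\begin{thm}\label{thm:perm}
Let the classes of the messages be independent, but let the law of a message's class depend on its position in the round. Then computing $J^{(\ell)}$ to polynomially many binary places is \#P-hard. This holds even for deterministic rounds, unit lengths and unit capacities.
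\end{thm}

\begin{proof}
Take an $m\times m$ matrix of zeros and ones with no zero row. Divide each row by its sum to obtain a stochastic matrix $(w_{ik})$. Let $\ell=a=m+1$ and $d=m$. For $i\le m$, the $i$th message of a round has class $k\le m$ with probability $w_{ik}$. The last message has class $\ell$.

Buffers $1,\ldots,m$ are emptied in every round. Buffer $\ell$ is left unserved exactly when the first $m$ messages have distinct classes. The next message of class $\ell$ is lost in that case and in no other. Hence $J^{(\ell)}=\operatorname{per}(w)/(m+1)$. Its first $O(m\log(m+1))$ binary places determine the permanent of the original matrix, which is \#P-hard to compute \cite{Valiant}.
\end{proof}

\section{Concluding remarks}\label{sec:end}
With i.i.d.\ classes, the finite buffers system need not be replaced by a pooled one. Its losses can be computed to any accuracy at a polynomial cost, while choosing the order of priorities is NP-hard.

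The results have limits. The running time is polynomial in the capacities and not in their logarithms. We have not tried to minimize its degree, and we report no numerical experiments. Theorem \ref{thm:np} concerns exact optimization and does not exclude an approximation scheme. The complexity of evaluation remains open when the classes arrive in independent non-Poisson renewal streams, a case also set aside in \cite[Section 5]{Abramov}.

\section*{APPENDIX A: Proof of Lemma \ref{lem:ls}}
We have $|f|\le1$ on the closed unit disc. This disc contains the disc with centre $x_0=1-3r/2$ and radius $3r/2$. Let $g$ be the Taylor polynomial of $f$ at $x_0$ of degree $m$. By Cauchy's estimates,
\[
|f(z)-g(z)|\le\sum_{i>m}2^{-i}=2^{-m}\qquad\text{for }|z-x_0|\le3r/4 .
\]
Every $x\in I_r$ satisfies $|x-x_0|\le r/2$. Cauchy's estimates on the circle of radius $r/4$ about $x$ therefore give, for $j\le m$,
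\[
|f^{(j)}(x)-g^{(j)}(x)|\le j!\,(4/r)^j\,2^{-m}\le(2m^2/r)^j\,2^{-m}.\leqno(A.1)
\]

Put $u=\widehat f-g$. The data differ from $g$ by at most $2^{1-m}$ at each node. The vector of values of $u$ at the nodes is an orthogonal projection of the vector of these differences. Hence, at every node,
\[
|u|\le\sqrt{2m^2+1}\;2^{1-m}\le4m\,2^{-m}.
\]
Markov's inequality \cite{Cheney} states that a polynomial $u$ of degree at most $m$ satisfies $\max|u'|\le(2m^2/r)\max|u|$ on an interval of length $r$. Each point of $I_r$ is within $r/(4m^2)$ of a node. So $\max|u|\le4m2^{-m}+\frac12\max|u|$, that is, $\max|u|\le8m2^{-m}$. Applying Markov's inequality $j$ times gives
\[
\max_{I_r}|u^{(j)}|\le8m\,(2m^2/r)^j\,2^{-m}.
\]
Adding (A.1) proves the lemma.

\section*{APPENDIX B: Deriving \eqref{eq:exp}}
\emph{The remainder.} Fix an order. Write the generator of the chain as $\mathcal G_0+\mathcal G_1$, where $\mathcal G_1$ describes the arrivals of classes $1,\ldots,m$. The matrix $\mathcal G_1$ is linear in $\lambda_1,\ldots,\lambda_m$, and $\|\mathcal G_1\|\le2\delta$.

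Under $\mathcal G_0$ the events are tokens and class $0$ arrivals, each at rate $1$. Group the events into consecutive pairs. A pair takes mean time $1$, and consists of two tokens with probability $\frac14$. Such a pair removes a message of one of the classes $1,\ldots,m$, if any is present. After $m+1$ such pairs the system is empty, whatever its initial state. So all initial states can be coupled in mean time at most $4(m+1)$. If $\psi_0$ is the stationary vector of $\mathcal G_0$, it follows that
\[
Y=\int_0^\infty(e^{s\mathcal G_0}-\one\psi_0)\,\mathrm ds
\]
satisfies $\|Y\|\le8(m+1)$ and $\mathcal G_0Y=\one\psi_0-I$.

The stationary vector $\psi$ of the full chain thus satisfies the usual perturbation identity $\psi=\psi_0+\psi\mathcal G_1Y$ (cf.\ \cite{Schweitzer}). Iterating,
\[
\psi=\psi_0+\psi_0\mathcal G_1Y+\psi_0(\mathcal G_1Y)^2+\psi(\mathcal G_1Y)^3 .
\]
So each $P_k$ equals its Taylor polynomial of degree two in $\lambda_1,\ldots,\lambda_m$, up to $O(m^3\delta^3)$. The quadratic part of this polynomial is $O(m^2\delta^2)$. All implied constants are absolute.

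\emph{The coefficients.} A monomial of degree at most two involves at most two of the rates. Its coefficient can be found by setting the other rates to zero. It is therefore enough to treat three classes. If their rates are $s_1,s_2,s_3$ in order of priority, then by \eqref{eq:unit} their buffers are full with probabilities
\[
\frac{s_1}{1+s_1},\qquad 1-h(s_2),\qquad 1-\frac{h(s_3)\,\varphi(s_2)}{1-\varphi(s_3)+\varphi(s_2+s_3)},\leqno(B.1)
\]
where
\[
\varphi(s)=\frac{1+s}{(1+s)^2+s_1s},\qquad h(s)=\frac{1+s+s_1}{(1+s_1)((1+s)^2+s_1s)} .
\]
Let $x$ and $y$ be small, and omit terms of degree three. For $s_1=x$,
\begin{gather*}
\varphi(y)=1-y+y^2-xy,\qquad h(y)=1-y+y^2-2xy,\qquad 1/\varphi(1)=2+\tfrac12x,\\
h(1)=\tfrac12-\tfrac38x+\tfrac{11}{32}x^2,\qquad \varphi(1+y)-\varphi(1)=-\tfrac14y+\tfrac18y^2+\tfrac1{16}xy .
\end{gather*}
For $s_1=1$ and small $s$, we have $\varphi(s)=1-2s+5s^2$ and $h(s)=1-\frac52s+\frac{13}2s^2$. Substitution in (B.1) gives the following probabilities of a full buffer.
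\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|l}
\text{order}&\text{class of rate}&\text{probability}\\ \hline
(x,y,1)&x&x-x^2\\
&y&y-y^2+2xy\\
&1&\frac12+\frac38(x+y)-\frac{11}{32}(x^2+y^2)+\frac14xy\\ \hline
(x,1,y)&x&x-x^2\\
&1&\frac12+\frac38x-\frac{11}{32}x^2\\
&y&\frac52y-\frac{13}2y^2+\frac92xy\\ \hline
(1,x,y)&1&\frac12\\
&x&\frac52x-\frac{13}2x^2\\
&y&\frac52y-\frac{13}2y^2+10xy
\end{array}
\]

\emph{Summation.} In the sums below $1\le i\le m$. Consider $4P_0+\sum_iP_i$. Every $\lambda_i$ has coefficient $\frac52$. The square $\lambda_i^2$ has coefficient $-\frac{19}8$ if $i\in U$, and $-\frac{13}2$ otherwise. A product $\lambda_i\lambda_j$ with $i\ne j$ has coefficient $3$, $\frac92$ or $10$, according as two, one or none of its indices lie in $U$. Hence, up to $O(m^4\delta^3)$,
\begin{align*}
4P_0+\sum_iP_i&=2+\tfrac52\delta+\tfrac32\sigma^2+\tfrac92\sigma(\delta-\sigma)+5(\delta-\sigma)^2
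-\tfrac{31}8\sum_{i\in U}\lambda_i^2-\tfrac{23}2\sum_{i\notin U}\lambda_i^2\\
&=J'+2\sigma^2-\tfrac{11}2\delta\sigma+\tfrac{61}8\sum_{i\in U}\lambda_i^2 .
\end{align*}
Since $|c_i-1|\le3\delta$, to the same accuracy
\[
\sum_i(c_i-1)P_i=J''-\tfrac32\sum_{i\in U}(c_i-1)\lambda_i=J''+\tfrac72\delta\sigma-\tfrac{61}8\sum_{i\in U}\lambda_i^2 .
\]
Here $J'$ and $J''$ do not depend on the order. Adding the two expressions gives $J=J'+J''+2\sigma^2-2\delta\sigma+O(m^4\delta^3)$, which is \eqref{eq:exp}.

\end{document}
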